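# A Factor-Two Threshold for Minibatch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucket sampling splits the training examples into $\tau$ groups and forms a minibatch by drawing one example from each group independently. Csiba and Richtárik introduced this family because a search over all distributions on minibatches looked unmanageable. We ask how much speed the restriction loses, and whether an efficient algorithm can recover it. For dual-free SDCA on ridge regression we answer both questions in terms of the exact mean-square convergence rate. On every dataset, and for every $\tau$, a bucket sampling computable in polynomial time is within a factor of 2 of the fastest sampling of expected size $\tau$. On some datasets every bucket sampling loses almost this factor. Moreover, approximating the optimum within $2-\epsilon$ is NP-hard, whatever kind of sampling is used. For general smooth convex losses, the same threshold holds for the standard ESO complexity bound as $\tau\to\infty$.

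## 1 Introduction

Stochastic methods for empirical risk minimization (ERM) read a small random set of examples, a minibatch, in each iteration. Its size $\tau$ is usually dictated by the hardware. Its distribution is up to the user, and can have a large effect on the number of iterations.

### 1.1 Strategies for forming minibatches

There are three common ways to choose this distribution.

The first, *uniform sampling*, ignores the data. It can be slow when a few examples have large norms.

The second, *importance sampling*, adapts the probability with which each example appears. Csiba and Richtárik [6] combined it with minibatching through bucket samplings. Later designs include each example independently [9, 12, 13].

The third, *correlated sampling*, also controls which examples appear together. Determinantal minibatches are a prominent case [2, 21, 23], and they can reduce the variance of a gradient estimate by a factor that grows with $\tau$. It is less clear what correlations offer to a variance-reduced method, whose noise already vanishes at the solution.

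### 1.2 Comparing strategies

The theory of arbitrary sampling [5, 17, 19] assigns a complexity bound to every distribution. Existing designs optimize such bounds, or relaxations of them, often within a parametric family [6, 9, 12, 13, 19]. Xie and Yang [22] recently formulated the choice of a joint distribution for batch coordinate descent as the optimization of a rate bound. Exact mean-square analyses are available for single-example Kaczmarz steps [1] and for uniform minibatches [14].

We know of no result that compares bucket samplings with all samplings in terms of the actual convergence rate, or that determines how well the best minibatch sampling can be approximated.

## 2 Contributions

We study the dual-free SDCA method (dfSDCA) used in [6]. For the square loss, we show that every sampling has a bucket counterpart that is slower by a factor of at most $2-\tau^{-2}$, on all datasets simultaneously (Theorem 3). A bucket sampling within a factor of 2 of the optimum can be found in polynomial time (Theorem 4). A simple greedy rule gives the factor $2+O(\tau^{-1/4})$ for the complexity bound of [6], which covers all smooth convex losses (Theorem 5).

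Our main result is that *no polynomial-time design has a better constant factor unless P = NP* (Theorem 6). This holds for both the exact rate and the bound, even when all examples have unit norm. Bucket samplings therefore attain the approximation threshold of the unrestricted problem. We also give explicit data on which every bucket sampling loses a factor of $2-3/\tau$ (Proposition 8).

Several ingredients come from elsewhere:

- The buckets are formed by Graham's scheduling rule [10].
- The second-moment operator in Lemma 1 follows [1, 14].
- The reduction uses Feige's partition systems [7] and the colour-permutation idea of [8].
- Paccagnan and Gairing [15] proved a factor-2 hardness result for sums of squared loads in congestion games. This is the closest precedent for Lemma 10.
- Çivril and Magdon-Ismail [4] encoded two-prover games by orthogonality of vectors.

In our setting the reduction must withstand arbitrary importance weights, and the good minibatches must cover every example equally often.

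## 3 The Problem

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$. We consider

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2,$$

where $\lambda>0$ and each $\phi_i$ is convex and $1/\gamma$-smooth. The *square loss* is $\phi_i(t)=(t-y_i)^2/(2\gamma)$. The data enter our results through

$$A:=I+\frac{X^\top X}{n\lambda\gamma}.$$

A *sampling* $\hat S$ is a random subset of $[n]$ with $p_i:=\mathbf{Prob}(i\in\hat S)>0$ for all $i$. For an integer $1\le\tau\le n$, let $\mathcal S_\tau$ be the set of all samplings with $\mathbf E|\hat S|\le\tau$. Put $\xi_i:=1_{i\in\hat S}/p_i$ and $Q=Q(\hat S):=\mathbf E[\xi\xi^\top]$. Since $\mathbf E\xi_i=1$,

$$Q_{ij}\ge0,\qquad Q_{ii}=1/p_i,\qquad Q\succeq J, \tag{1}$$

where $J$ is the all-ones matrix.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\circ$ is the entrywise product. In statements about running time the data are rational and $\tau$ is part of the input.

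## 4 The Algorithm

dfSDCA [20, 5] maintains $\alpha\in\mathbb R^n$ and $w=X\alpha/(\lambda n)$. Each iteration draws an independent copy $S$ of $\hat S$, performs the updates

$$\alpha_i\leftarrow\alpha_i-\frac{\theta}{p_i}\big(\phi_i'(x_i^\top w)+\alpha_i\big),\qquad i\in S,$$

and then refreshes $w$. Here $\theta>0$ is a constant stepsize. Progress is measured by

$$E^{(t)}:=\frac\lambda2\|w^{(t)}-w^*\|^2+\frac\gamma{2n}\|\alpha^{(t)}-\alpha^*\|^2,$$

where $w^*$ is the minimizer and $\alpha_i^*=-\phi_i'(x_i^\top w^*)$.

### 4.1 Certified complexity

Suppose that $v$ satisfies the expected separable overapproximation (ESO) inequality $\mathbf E\|\sum_{i\in\hat S}h_ix_i\|^2\le\sum_ip_iv_ih_i^2$ for all $h$. By [6, Theorem 1], we have $\mathbf E[E^{(t)}]\le e^{-\theta t}E^{(0)}$ for

$$\frac1\theta=\max_i\frac{v_i+n\lambda\gamma}{p_in\lambda\gamma}.$$

The ESO inequality is equivalent to $Q\circ A\preceq\operatorname{Diag}\big((v_i+n\lambda\gamma)/(p_in\lambda\gamma)\big)$. The smallest $1/\theta$ that it can certify is therefore

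$$T(\hat S):=\lambda_{\max}(Q\circ A).$$

### 4.2 Exact complexity

A factor of two between upper bounds need not reflect the behaviour of the method. For the square loss we therefore also consider

$$\rho(\hat S,\theta):=\sup_{\alpha^{(0)}}\limsup_{t\to\infty}\big(\mathbf E[E^{(t)}]\big)^{1/t},\qquad K(\hat S):=\frac1{\sup_{\theta>0}\,(1-\rho(\hat S,\theta))}.$$

With the best stepsize, the asymptotic number of iterations needed to reduce the error by a factor $e$ lies between $K-1$ and $K$. We write $T^*$ and $K^*$ for the infima of $T$ and $K$ over $\mathcal S_\tau$.

For a symmetric matrix $Y$, define

$$W_{ij}(Y):=\big((A^{1/2}YA^{1/2})_{ij}\big)^2,\qquad N_{\hat S}(Y):=\langle Q,W(Y)\rangle.$$

Let $\mathcal Y:=\{Y\succeq0:\|Y\|=1\}$.

**Lemma 1.** For the square loss and any sampling:

(a) $1-\rho(\hat S,\theta)=\min_{Y\in\mathcal Y}\big[2\theta\operatorname{tr}(AY^2)-\theta^2N_{\hat S}(Y)\big]$.

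(b) $N_{\hat S}(Y)\le T(\hat S)\operatorname{tr}(AY^2)$ for all symmetric $Y$. Hence $\theta=1/T(\hat S)$ gives $1-\rho\ge1/T(\hat S)$, and $K(\hat S)\le T(\hat S)$.

(c) $1-\rho(\hat S,\theta)\le2\theta\lambda_{\min}(A)$. If $\rho(\hat S,\theta)<1$, then $p_i>\theta/2$ for all $i$.

All proofs are in Sections 8 and 9.

## 5 Bucket Sampling

### 5.1 Balanced buckets

A *bucket sampling* partitions $[n]$ into nonempty sets $B_1,\dots,B_\tau$ and draws one example from each, independently. Independence is not written into the definition in [6], but the analysis there uses it. Let $B_{ij}=1$ if $i$ and $j$ share a bucket, and $B_{ij}=0$ otherwise. As in [6],

$$Q=J-B+\operatorname{Diag}(1/p_i),\qquad B\succeq J/\tau. \tag{2}$$

The second relation is the Cauchy–Schwarz inequality.

Prescribed marginals usually cannot be split into groups that each sum to one. We round them as follows.

**Definition 2 (Balanced bucket sampling).** Let $q_1,\dots,q_n>0$ with $\sum_iq_i\le\tau$. Take the examples in order of decreasing weight $q_i$, and put each into a currently lightest one of $\tau$ buckets. Let $t_l$ be the final weight of $B_l$. The sampling $\hat B(q)$ draws $i\in B_l$ with probability $q_i/t_l$.

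### 5.2 Comparison with an arbitrary sampling

**Theorem 3.** Let $\hat S\in\mathcal S_\tau$ have marginals $p$, and put $\kappa=2-\tau^{-2}$. For the square loss, every dataset and every $\theta>0$,

$$1-\rho\big(\hat B(p),\theta/\kappa\big)\ \ge\ \frac{1-\rho(\hat S,\theta)}{\kappa}.$$

In particular, $K(\hat B(p))\le(2-\tau^{-2})K(\hat S)$.

Rounding may lower a marginal considerably. The proof shows that this loss is offset by the fact that two examples from one bucket never appear together.

## 6 Near-Optimal Minibatch Sampling

Theorem 3 needs the marginals of a good sampling. We give two ways to do without them, and then show that the factor 2 cannot be improved.

### 6.1 Approach 1: convex optimization

Put $R_q:=J+\operatorname{Diag}(1/q_i)$ and

$$\psi(\theta,q):=\min_{Y\in\mathcal Y}\big[2\theta\operatorname{tr}(AY^2)-\theta^2\langle R_q,W(Y)\rangle\big].$$

This function is jointly concave, because $\theta^2$ and $\theta^2/q_i$ are convex and $W(Y)$ is entrywise nonnegative. We maximize it and use $\hat B(q)$.

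**Theorem 4.** For the square loss, one can compute in polynomial time a bucket sampling $\hat B$ with $\tau$ buckets and a stepsize $\theta$ such that $1-\rho(\hat B,\theta)\ge1/(2K^*)$. In particular, $K(\hat B)\le2K^*$.

### 6.2 Approach 2: practical formula

The convex program is too expensive for routine use. A cheap alternative is

$$q_i=\frac{\tau A_{ii}}{\operatorname{tr}A}\ \propto\ \|x_i\|^2+n\lambda\gamma, \tag{3}$$

which needs one pass over the data and a sort. Let $M:=\max\{\lambda_{\max}(A),\operatorname{tr}(A)/\tau\}$.

**Theorem 5.** Let $q$ be given by (3).

(a) For the square loss, $\rho(\hat B(q),\theta)<1$ whenever $\theta<1/M$. No sampling in $\mathcal S_\tau$ has $\rho<1$ for any $\theta\ge2/M$. Moreover, $K(\hat B(q))\le8K^*$.

(b) We have $T^*\ge M$ and $T(\hat B(q))\le(3-2/\tau)M$. For $\tau\ge2$, a modified greedy rule finds in polynomial time a bucket sampling with

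$$T(\hat B)\le\frac{2M}{1-\tau^{-1/4}}.$$

### 6.3 The limit of efficient design

**Theorem 6.** Fix $0<\epsilon<1$. It is NP-hard to approximate $K^*$ within a factor of $2-\epsilon$, even when all examples have unit norm. The same holds for $T^*$.

Suppose further that a polynomial-time algorithm always returns $\hat S\in\mathcal S_\tau$ with $K(\hat S)\le(2-\epsilon)K^*$, or with $T(\hat S)\le(2-\epsilon)T^*$. If it describes $\hat S$ by the probabilities $\mathbf{Prob}(i,j\in\hat S)$, then P = NP. If it describes $\hat S$ by its marginals and a polynomial-time sampler, then NP ⊆ BPP.

## 7 An Example

### 7.1 Unions of orthonormal bases

Suppose that the $x_i$ are unit vectors with $XX^\top=mI$ for some $m>1$, so that $n=md$. Take $\tau=d$, $\gamma=1$ and $\lambda=m/(nL)$ for a parameter $L>0$. Then $A=I+L\Pi$, where $\Pi=X^\top X/m$ is an orthogonal projection of rank $d$. Define

$$\Phi(\hat S):=\frac1d\,\mathbf E\Big\|\frac1m\sum_i\xi_ix_ix_i^\top\Big\|^2=\frac1{m^2d}\sum_{i,j}Q_{ij}(x_i^\top x_j)^2.$$

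**Lemma 7.** In this setting:

(a) Every sampling has $T(\hat S)\ge L\Phi(\hat S)$ and $4K(\hat S)\ge L\Phi(\hat S)$.

(b) If the examples split into $m$ orthonormal bases, then $T^*\le L+m$ and $4K^*\le(1+o(1))L$ as $L\to\infty$. The $o(1)$ term depends only on $m$ and $L$.

For $d=4^s$ with $s\ge1$, there are $m=d/2+1$ orthonormal bases of $\mathbb R^d$ such that $(x^\top x')^2=1/d$ for vectors from different bases [3]. These are called mutually unbiased bases.

**Proposition 8.** Take the vectors of these bases as the examples, with $L$ sufficiently large. Then every bucket sampling with $\tau=d$ buckets has

$$K(\hat B)\ge(2-3/\tau)K^*\qquad\text{and}\qquad T(\hat B)\ge(2-3/\tau)T^*.$$

### 7.2 Conclusion

Coordinating the examples in a minibatch can make dfSDCA almost twice as fast as the best bucket sampling. For the square loss it cannot do more. The gain is easy to obtain in the example above, but Theorem 6 shows that in general it is NP-hard to obtain any fixed part of it.

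These results concern minibatches drawn independently across iterations, with a constant stepsize. We do not know whether a bucket sampling with $T(\hat B)\le2T^*$ exists for every $\tau$.

## 8 Proofs for Bucket Sampling

### 8.1 Proof of Lemma 1

Put $z=A^{1/2}(\alpha-\alpha^*)$. For the square loss, the vector with entries $\phi_i'(x_i^\top w)+\alpha_i$ equals $A(\alpha-\alpha^*)$. Hence $E^{(t)}=\frac\gamma{2n}\|z^{(t)}\|^2$, and one iteration is

$$z\leftarrow(I-\theta H)z,\qquad H:=A^{1/2}\operatorname{Diag}(\xi)A^{1/2},\qquad \mathbf EH=A.$$

The matrix $\mathbf E[zz^\top]$ evolves under $\mathcal M(Y):=\mathbf E[(I-\theta H)Y(I-\theta H)]$. This operator on symmetric matrices is self-adjoint and preserves positive semidefiniteness. The matrices $zz^\top$ span its domain, and on the semidefinite cone the trace is comparable to the norm. Thus $\rho$ is the spectral radius of $\mathcal M$.

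Split a symmetric $Y$ into its positive and negative parts, $Y=Y_+-Y_-$. All four numbers $\langle Y_\pm,\mathcal MY_\pm\rangle$ are nonnegative, so

$$|\langle Y,\mathcal MY\rangle|\le\langle Y_++Y_-,\mathcal M(Y_++Y_-)\rangle.$$

Since $\|Y_++Y_-\|=\|Y\|$, we get $\rho=\max_{Y\in\mathcal Y}\langle Y,\mathcal MY\rangle$. Expanding and using $\mathbf E\operatorname{tr}(HYHY)=N_{\hat S}(Y)$ gives (a).

For (b), use $\operatorname{tr}(HYHY)\le\operatorname{tr}(H^2Y^2)$ and $\mathbf EH^2=A^{1/2}(Q\circ A)A^{1/2}\preceq T(\hat S)A$. The remaining claims follow from (a) and $A\succeq I$.

For (c), first take $Y=uu^\top$ in (a), with $u$ a unit eigenvector for $\lambda_{\min}(A)$. Next take $Y=A^{-1/2}e_ie_i^\top A^{-1/2}$. It has $N_{\hat S}(Y)=1/p_i$ and $\operatorname{tr}(AY^2)=(A^{-1})_{ii}\le1$. If $\rho<1$, homogeneity in (a) gives $\theta^2/p_i<2\theta$. ∎

### 8.2 Proof of Theorem 3

Let $Y\succeq0$ and $W=W(Y)$. Then $W$ is entrywise nonnegative, and it is positive semidefinite by the Schur product theorem. By (1),

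$$N_{\hat S}(Y)\ge\max\Big\{\langle J,W\rangle,\ \sum_i\frac{W_{ii}}{p_i}\Big\}. \tag{4}$$

Now consider $\hat B(q)$, and let $j$ be the last example placed in $B_l$. The bucket was lightest at that time, so $t_l-q_j\le(\tau-q_j)/\tau$. As $q_j$ is the smallest weight in $B_l$,

$$t_l\le1+(1-1/\tau)q_i\qquad\text{for all }i\in B_l. \tag{5}$$

Together with (2), this gives

$$N_{\hat B(q)}(Y)\le\langle R_q,W\rangle+(1-1/\tau)\operatorname{tr}W-\langle B,W\rangle.$$

Entrywise nonnegativity gives $\langle B,W\rangle\ge\operatorname{tr}W$. Positive semidefiniteness and (2) give $\langle B,W\rangle\ge\langle J,W\rangle/\tau$. Averaging these bounds with weights $1-1/\tau$ and $1/\tau$ yields

$$N_{\hat B(q)}(Y)\le\langle R_q,W\rangle-\tau^{-2}\langle J,W\rangle. \tag{6}$$

For $q=p$, inequalities (4) and (6) imply $N_{\hat B(p)}(Y)\le\kappa N_{\hat S}(Y)$. Substituting into Lemma 1(a) with stepsize $\theta/\kappa$ proves the theorem. ∎

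### 8.3 Proof of Theorem 4

Put $\delta=1/(2\operatorname{tr}A)^2$ and consider the polytope

$$\mathcal D=\Big\{(\theta,q):\ \delta\le\theta\le1,\ \ q_i\ge\delta,\ \ \sum_iq_i\le\tau\Big\}.$$

Drawing a single example with probability $A_{ii}/\operatorname{tr}A$ gives $T=\operatorname{tr}A$. By Lemma 1(b), the supremum defining $1/K^*$ may therefore be restricted to pairs $(\hat S,\theta)$ with $1-\rho\ge1/\operatorname{tr}A$.

For such a pair, Lemma 1(c) gives $\delta\le\theta/2<p_i\le1$, so $(\theta/2,p)\in\mathcal D$. By (4), $\psi(\theta/2,p)\ge(1-\rho)/2$. Hence

$$\psi^*:=\max_{\mathcal D}\psi\ge\frac1{2K^*}\ge\frac1{2\operatorname{tr}A}.$$

By the argument of Section 8.1, $1-\psi(\theta,q)$ is the largest eigenvalue of the operator

$$Y\mapsto(I-\theta A)Y(I-\theta A)+\theta^2\sum_iq_i^{-1}H_iYH_i,\qquad H_i:=A^{1/2}e_ie_i^\top A^{1/2}.$$

So $\psi$ can be evaluated in time polynomial in the input size and the number of bits of accuracy. It is concave, and its Lipschitz constant on $\mathcal D$ is polynomial in $\operatorname{tr}A$. With $\zeta=\delta/(2\tau^2)$, the ellipsoid method [11] therefore finds in polynomial time a point $(\theta,q)\in\mathcal D$ with $\psi(\theta,q)\ge(1-\zeta)\psi^*$.

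The slack in (6) absorbs this error. Since $q_i\ge\delta$, we have $\langle R_q,W\rangle\le(2/\delta)\langle J,W\rangle$. Thus (6) gives $N_{\hat B(q)}(Y)\le(1-\zeta)\langle R_q,W\rangle$. By Lemma 1(a),

$$1-\rho\Big(\hat B(q),\frac\theta{1-\zeta}\Big)\ge\frac{\psi(\theta,q)}{1-\zeta}\ge\frac1{2K^*}.\qquad∎$$

### 8.4 Proof of Theorem 5

(a) We have $\langle J,W(Y)\rangle=\operatorname{tr}(AYAY)\le M\operatorname{tr}(AY^2)$. By Cauchy–Schwarz, $W_{ii}(Y)\le A_{ii}(A^{1/2}Y^2A^{1/2})_{ii}$, so also $\sum_iW_{ii}/q_i\le M\operatorname{tr}(AY^2)$. By (6) and Lemma 1(a),

$$1-\rho(\hat B(q),\theta)\ge2\theta(1-\theta M)\lambda_{\min}(A)\qquad\text{for }\theta<1/M.$$

Taking $\theta=1/(2M)$ gives $K(\hat B(q))\le2M/\lambda_{\min}(A)$.

For any $\hat S\in\mathcal S_\tau$, apply (4) to two matrices. If $u$ is a top unit eigenvector of $A$, then $N_{\hat S}(uu^\top)\ge\lambda_{\max}(A)^2$. Also $N_{\hat S}(I)\ge\sum_iA_{ii}^2/p_i\ge(\operatorname{tr}A)^2/\tau$. By Lemma 1(a), $\rho<1$ forces $\theta<2/M$. Lemma 1(c) then gives $K^*\ge M/(4\lambda_{\min}(A))$.

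(b) By (1), $Q\circ A\succeq A$. The largest diagonal entry of $Q\circ A$ is $\max_iA_{ii}/p_i\ge\operatorname{tr}(A)/\tau$. Hence $T^*\ge M$.

For $\hat B(q)$, relations (2) and (5) give

$$Q\circ A\preceq(1-1/\tau)A+\Big(\frac{\operatorname{tr}A}{\tau}+(1-1/\tau)\max_iA_{ii}\Big)I\preceq(3-2/\tau)MI.$$

For the modified rule, rescale $A$ so that $M=1$, and put $\eta=\tau^{-1/4}$. Give example $i$ the weight $A_{ii}$ and proceed in decreasing order of weight. If $A_{ii}>\eta$, forbid for $i$ every bucket that contains some $j$ with $|A_{ij}|>\eta A_{ii}$. Put $i$ in a lightest bucket that is not forbidden.

Since $\sum_jA_{ij}^2=(A^2)_{ii}\le A_{ii}$, at most $\eta^{-3}=\eta\tau$ buckets are forbidden. The total weight is at most $\tau$, so the chosen bucket has weight at most $1/(1-\eta)$ before $i$ is added. Empty buckets are never forbidden, so all buckets end up nonempty.

Let $A_l$ be the principal submatrix on $B_l$, let $t_l=\operatorname{tr}A_l$, and set $p_i=A_{ii}/t_l$ on $B_l$. By (2),

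$$Q\circ A=A+\bigoplus_l(t_lI-A_l).$$

Let $j$ be the last member of $B_l$ and put $s=t_l-A_{jj}\le1/(1-\eta)$.

- If $A_{jj}\le\eta$, no bucket was forbidden for $j$. Then $s\le1$ and $t_l\le1+\eta$.
- Otherwise $|A_{ik}|\le\eta\min\{A_{ii},A_{kk}\}$ for all distinct $i,k\in B_l$. Each absolute off-diagonal row sum of $A_l$ is then at most $\eta s$. Gershgorin's theorem gives $t_l-\lambda_{\min}(A_l)\le(1+\eta)s$.

In both cases $t_lI-A_l\preceq\frac{1+\eta}{1-\eta}I$. Hence $T\le1+\frac{1+\eta}{1-\eta}=\frac2{1-\eta}$. ∎

### 8.5 Proofs of Lemma 7 and Proposition 8

*Proof of Lemma 7.* (a) We have $N_{\hat S}(\Pi)=(1+L)^2d\,\Phi$ and $\operatorname{tr}(A\Pi^2)=(1+L)d$. Lemma 1(b) gives $T\ge(1+L)\Phi$. By Lemma 1(a), $\rho<1$ forces $\theta<2/((1+L)\Phi)$. Since $\lambda_{\min}(A)=1$, Lemma 1(c) gives $4K\ge(1+L)\Phi$.

(b) Let $\hat S$ be one of the $m$ bases, chosen uniformly. Then $Q_{ij}\le m$ and $Q\circ A=(L+m)I$, so $T(\hat S)=L+m$.

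For $Y\in\mathcal Y$, put $Y_0=(I-\Pi)Y(I-\Pi)$ and $Y_1=Y-Y_0$. Then $N_{\hat S}(Y_0)\le m\|Y_0\|^2\le m$. Also $\Pi Y_1=\Pi Y$ and $\|Y_1\|^2\le2\|\Pi Y\|^2$, so Lemma 1(b) gives $N_{\hat S}(Y_1)\le(L+m)(L+2)\|\Pi Y\|^2$.

As $N_{\hat S}$ is a nonnegative quadratic form, for every $\eta>0$ we have

$$N_{\hat S}(Y)\le(1+\eta)(L+m)(L+2)\|\Pi Y\|^2+(1+1/\eta)m.$$

On the other hand, $\operatorname{tr}(AY^2)=1+L\|\Pi Y\|^2$. Choose

$$\eta=L^{-1/2},\qquad\theta=\frac{2L}{(1+\eta)(L+m)(L+2)}.$$

The terms containing $\|\Pi Y\|^2$ cancel in Lemma 1(a), leaving

$$1-\rho\ge2\theta-\theta^2(1+1/\eta)m=(4-o(1))/L.\qquad∎$$

*Proof of Proposition 8.* We have $\sum_{i,j}(x_i^\top x_j)^2=m^2d$, and $(x_i^\top x_j)^2\le1/d$ for $i\ne j$. By Cauchy–Schwarz, every bucket sampling satisfies $\sum_i1/p_i\ge\sum_l|B_l|^2\ge m^2d$. Thus (2) gives

$$m^2d\,\Phi(\hat B)\ge m^2d-n+\Big(1-\frac1d\Big)\sum_l|B_l|^2.$$

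Hence $\Phi(\hat B)\ge2-1/d-1/m>2-3/d$. Apply Lemma 7 with $L$ large. ∎

## 9 Proof of Theorem 6

### 9.1 Three lemmas

We pass from graph colouring to games, from games to set systems, and from set systems to datasets. Two published results are used.

- **Gap colouring** [16, 8]. There are constants $\Delta_0$ and $\beta_0>0$ such that, for graphs of maximum degree at most $\Delta_0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a $\beta_0$ fraction of the edges monochromatic.
- **Parallel repetition** [18]. If a two-prover game has value at most $1-\beta$, its $r$-fold product has value at most $c^r$. Here $c<1$ depends only on $\beta>0$ and the sizes of the answer sets.

A *game* below consists of a biregular bipartite graph on $U\cup V$, label sets $\Sigma$ and $\Gamma$, and, for each edge $uv$, a surjection $\pi_{uv}:\Sigma\to\Gamma$ with fibres of equal size. A labelling $a:U\to\Sigma$, $b:V\to\Gamma$ satisfies $uv$ if $\pi_{uv}(a(u))=b(v)$. The *value* is the largest fraction of edges that one labelling satisfies.

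Call a game *resolvable* if there are $|\Sigma|$ labellings, each satisfying all edges, which together give every $u\in U$ every label in $\Sigma$.

**Lemma 9** (cf. [8]). For every $\delta>0$, it is NP-hard to distinguish resolvable games from games of value at most $\delta$. The sizes $|\Sigma|>1$ and $|\Gamma|$ and the degrees $d_U,d_V$ depend only on $\delta$. Both degrees are powers of two.

*Proof.* Start from a gap colouring instance without isolated vertices. Take two copies, and join each vertex to its twin by enough parallel edges to make the graph $\Delta$-regular, where $\Delta\ge\Delta_0$ is a fixed power of two. Colourability is preserved, by shifting the colours cyclically on the second copy. The gap shrinks by at most a constant factor.

Let $U$ be the edges and $V$ the vertices, with incidence as adjacency. An edge is labelled by one of the six proper colourings of its endpoints, a vertex by a colour, and $\pi_{uv}$ is restriction. In the negative case the value is bounded away from 1. The $r$-fold product then has value at most $\delta$ for a constant $r$, and its degrees are $2^r$ and $\Delta^r$.

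In the positive case, fix a proper colouring and permute the three colours separately in each of the $r$ coordinates. This gives $6^r$ satisfying labellings, in which each $u$ receives each label once. ∎

**Lemma 10.** For every $\epsilon>0$ there are an integer $m>1$ and a power of two $f$ for which the following problem is NP-hard. Given an indexed family $\mathcal F$ of $f$-element subsets of a set $\Omega$, covering each point exactly $m$ times, distinguish between these cases.

- **Yes:** $\mathcal F$ splits into $m$ partitions of $\Omega$.
- **No:** for every nonnegative random vector $(\nu_F)_{F\in\mathcal F}$ with $\mathbf E\nu_F=1/m$ for all $F$ and $\mathbf E|\operatorname{supp}\nu|\le|\Omega|/f$, the load $Z=\sum_F\nu_F1_F(\omega)$ at an independent uniform point $\omega$ satisfies $\mathbf EZ^2\ge2-\epsilon$.

*Proof.* Take a game from Lemma 9, put $m=|\Sigma|$, and let $k$ be a power of two. A *star* is a tuple $e=(v,u_1,\dots,u_k)$ in which every $u_j$ is adjacent to $v$, with repetitions allowed. Let $\Omega$ consist of all pairs $(e,h)$ with $e$ a star and $h:\Gamma\to[k]$. For $u\in U$ and $a\in\Sigma$, define $F_{u,a}$ by

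$$1_{F_{u,a}}(e,h)=\sum_{j:\,u_j=u}1\big[h(\pi_{uv}(a))=j\big].$$

In a uniform star each $u_j$ is uniform on $U$. Hence every set has size $f=|\Omega|/|U|=d_Ud_V^{k-1}k^{|\Gamma|}$, a constant power of two. Each point is covered $\sum_j|h^{-1}(j)|\,|\Sigma|/|\Gamma|=m$ times.

*Resolvable games.* If the labelling $(a,b)$ satisfies all edges, then

$$\sum_u1_{F_{u,a(u)}}(e,h)=\sum_j1[h(b(v))=j]=1.$$

The $m$ labellings therefore split $\mathcal F$ into $m$ partitions.

*Games of value at most $\delta$.* Let $\nu$ be as in the statement, and form the lists $\Lambda(u)=\{a:\nu_{u,a}>0\}$. For uniform $u$ we have $\mathbf E|\Lambda(u)|\le1$. Call $(\nu,e)$ *good* if the $k$ sets $\pi_{u_jv}(\Lambda(u_j))$ are pairwise disjoint, and *bad* otherwise. We claim that for every $R\ge1$,

$$\beta:=\mathbf{Prob}(\text{bad})\le k/R+k^2R^2\delta. \tag{7}$$

By Markov's inequality, some list in the star has more than $R$ elements with probability at most $k/R$.

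Now fix $\nu$. Label each $u$ by a random element of its list. Label each $v$ by projecting a random element of the list of a random neighbour. Use arbitrary labels when a list is empty. This random labelling satisfies at most a $\delta$ fraction of the edges in expectation. So for $j\ne j'$, the probability that the lists of $u_j$ and $u_{j'}$ both have size at most $R$ and have intersecting projections is at most $R^2\delta$. A union bound proves (7).

For fixed $(\nu,e)$, put

$$y_{jb}=\sum_{a:\,\pi_{u_jv}(a)=b}\nu_{u_j,a},\qquad\mu=\frac1k\sum_{j,b}y_{jb},\qquad s=\frac1k\sum_j|\Lambda(u_j)|.$$

As a function of the uniform map $h$, the load $Z=\sum_by_{h(b),b}$ is a sum of independent terms and has mean $\mu$.

If $(\nu,e)$ is good, then for each $b$ at most one $y_{jb}$ is nonzero. At most $ks$ of these numbers are nonzero in total. Hence, with $0/0=0$,

$$\operatorname{Var}_hZ=\frac1k\Big(1-\frac1k\Big)\sum_{j,b}y_{jb}^2\ \ge\ \Big(1-\frac1k\Big)\frac{\mu^2}{s}.$$

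We have $\mathbf E\mu=\mathbf EZ=1$ and $\mathbf Es\le1$. By Cauchy–Schwarz,

$$\mathbf EZ^2\ge1+(1-1/k)\big(\mathbf E[\mu1_{\rm good}]\big)^2.$$

We may assume $\mathbf EZ^2\le2$. Then $\mathbf E\mu^2\le2$, so $\mathbf E[\mu1_{\rm bad}]\le\sqrt{2\beta}$. For $\beta\le1/2$ it follows that

$$\mathbf EZ^2\ge1+(1-1/k)(1-\sqrt{2\beta})^2.$$

By (7), this is at least $2-\epsilon$ if we choose $k$ large, then $R$ large, and then $\delta$ small. ∎

Next we replace each set by an orthonormal basis of a coordinate subspace. A sampling may take only part of such a basis. We choose the signs of the vectors so that this gains almost nothing over weighting the whole set at random.

**Lemma 11.** For every $\epsilon>0$ there is an integer $m>1$ for which the following problem is NP-hard. Given rational unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with $XX^\top=mI$, distinguish between these cases.

- **Yes:** the vectors split into $m$ orthonormal bases.
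- **No:** $\Phi(\hat S)\ge2-\epsilon$ for every $\hat S\in\mathcal S_d$.

*Proof.* Assume $\epsilon<1$, and take an instance of Lemma 10 with parameter $\epsilon/2$. Put $c=fm$ and $\eta=\epsilon/(4c)$. Each member of $\mathcal F$ meets fewer than $c$ others. So we can greedily assign colours $\ell(F)\in[c]$ such that intersecting members have different colours.

Let $G_1$ and $G_2$ be vector spaces over $\mathbb F_2$ of sizes $f$ and $g$, where $g$ is a large constant and $fg$ is a perfect square. Fix bijections $\iota_F:F\to G_1$.

*Signs.* We need functions $s_{\ell,a}:G_2\to\{\pm1\}$, for $\ell\in[c]$ and $a\in G_1$, such that

$$\Big|\sum_{z\in G_2}s_{\ell,a}(z)\,s_{\ell,b}(z+t)\,s_{\ell',a'}(z)\,s_{\ell',b'}(z+t)\Big|\le\eta g \tag{8}$$

whenever $\ell\ne\ell'$ and $(a,0)\ne(b,t)$.

Choose all signs independently and uniformly, and condition on those of colour $\ell'$. If $a\ne b$, the sum consists of $g$ independent signs. If $a=b$, then $t\ne0$, and pairing $z$ with $z+t$ gives $g/2$ independent centred terms bounded by 2. By Hoeffding's inequality, (8) fails with probability at most $2e^{-\eta^2g/4}$.

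There are at most $c^2f^4g$ conditions, so suitable signs exist for large $g$. They depend only on $\epsilon$ and can be found by exhaustive search in constant time.

*Vectors.* Index the coordinates by $\Omega\times G_2$, so that $d=|\Omega|g$. For $F\in\mathcal F$ and each character $\chi:G_1\times G_2\to\{\pm1\}$, define

$$x_{F,\chi}(\omega,z)=\frac{s_{\ell(F),\iota_F(\omega)}(z)\,\chi(\iota_F(\omega),z)}{\sqrt{fg}}\quad\text{for }\omega\in F,$$

and $x_{F,\chi}(\omega,z)=0$ otherwise. For fixed $F$, these $fg$ vectors are an orthonormal basis of the coordinate subspace $F\times G_2$. Hence $XX^\top=mI$, and each partition of $\Omega$ into members of $\mathcal F$ gives an orthonormal basis of $\mathbb R^d$. This settles the Yes case.

*The No case.* Let $\hat S\in\mathcal S_d$. For each $F$, draw an independent uniform character $\chi_F$ and put $\nu_F=\xi_{F,\chi_F}/m$. Then

$$\mathbf E\nu_F=1/m,\qquad\mathbf E|\operatorname{supp}\nu|=\frac{\mathbf E|\hat S|}{fg}\le\frac{|\Omega|}{f}.$$

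The corresponding load therefore satisfies $\mathbf EZ^2\ge2-\epsilon/2$.

Condition on $\xi$. Split $\frac1m\sum_\chi\xi_{F,\chi}x_{F,\chi}x_{F,\chi}^\top$ into its diagonal part $D_F$ and its off-diagonal part $O_F$. The diagonal of $D_F$ equals $\mathbf E[\nu_F\mid\xi]$ on $F\times G_2$ and vanishes elsewhere. By orthonormality, $\|O_F\|^2=fg\operatorname{Var}(\nu_F\mid\xi)$. The $\nu_F$ are conditionally independent, so

$$d\,\mathbf E[Z^2\mid\xi]=\Big\|\sum_FD_F\Big\|^2+\sum_F\|O_F\|^2. \tag{9}$$

Fix $\omega,\omega'\in F$ and $t\in G_2$ with $(\omega,0)\ne(\omega',t)$. Since characters are multiplicative, the entry of $O_F$ at $((\omega,z),(\omega',z+t))$ equals

$$s_{\ell(F),\iota_F(\omega)}(z)\,s_{\ell(F),\iota_F(\omega')}(z+t)$$

times a number that does not depend on $z$.

Regard these $g$ entries as a vector. If another member $F'$ also contains $\omega$ and $\omega'$, then (8) bounds the absolute inner product of the vectors for $F$ and $F'$ by $\eta$ times the product of their norms. Summing over $(\omega,\omega',t)$ and applying Cauchy–Schwarz gives

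$$|\langle O_F,O_{F'}\rangle|\le\eta\|O_F\|\,\|O_{F'}\|.$$

This inner product vanishes for disjoint members, and each member meets fewer than $c$ others. Thus $\|\sum_FO_F\|^2\ge(1-c\eta)\sum_F\|O_F\|^2$. Diagonal and off-diagonal matrices are orthogonal, so (9) yields

$$\Phi(\hat S)\ge(1-c\eta)\,\mathbf EZ^2\ge(1-\epsilon/4)(2-\epsilon/2)\ge2-\epsilon.\qquad∎$$

### 9.2 Proof of Theorem 6

Apply Lemma 11 with parameter $\epsilon'=\epsilon/4$, and use the resulting data in the setting of Section 7.1. Choose the constant $L$ large enough in terms of $m$ and $\epsilon'$. By Lemma 7:

- in the Yes case, both $T^*$ and $4K^*$ are at most $(1+\epsilon')L$;
- in the No case, both are at least $(2-\epsilon')L$.

Since $(2-\epsilon)(1+\epsilon')\le2-2\epsilon'$, an approximation within $2-\epsilon$ distinguishes the two cases.

Now suppose that an algorithm returns a sampling $\hat S$ with either guarantee. In the Yes case, Lemma 7(a) gives $\Phi(\hat S)\le2-2\epsilon'$. In the No case, $\Phi(\hat S)\ge2-\epsilon'$. The pairwise inclusion probabilities determine $\Phi(\hat S)$ in polynomial time, so if they are supplied, then P = NP.

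Finally, suppose that only the marginals and a sampler are supplied. In the Yes case, either guarantee implies $K(\hat S)<2L$, because $K\le T$. Some stepsize then has $1-\rho>1/(2L)$. As $\lambda_{\min}(A)=1$, Lemma 1(c) gives $p_i>1/(8L)$ for all $i$. We may therefore answer No if any marginal is at most $1/(8L)$.

Otherwise $0\preceq\frac1m\sum_i\xi_ix_ix_i^\top\preceq8LI$. So $\Phi(\hat S)$ is the mean of a random variable with values in $[0,64L^2]$, which we can sample and evaluate in polynomial time. A constant number of draws estimates this mean within $\epsilon'/3$ with probability at least $2/3$. This distinguishes the two cases, and hence NP ⊆ BPP. ∎

## References

[1] A. Agaskar, C. Wang, Y. M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. *IEEE GlobalSIP*, 2014.

[2] R. Bardenet, S. Ghosh, M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. *NeurIPS*, 2021.

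[3] A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.

[4] A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica* 65, 2013.

[5] D. Csiba, P. Richtárik. Primal method for ERM with flexible mini-batching schemes and non-convex losses. arXiv:1506.02227, 2015.

[6] D. Csiba, P. Richtárik. Importance sampling for minibatches. arXiv:1602.02283, 2016; *JMLR* 19(27), 2018.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[8] U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.* 32, 2002.

[9] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: general analysis and improved rates. *ICML*, 2019.

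[10] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17, 1969.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] F. Hanzely, P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.

[13] S. Horváth, P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019.

[14] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

[15] D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. *EC*, 2021; arXiv:2105.07480.

[16] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[17] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. *Optim. Methods Softw.* 31, 2016.

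[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[19] P. Richtárik, M. Takáč. On optimal probabilities in stochastic coordinate descent methods. *Optim. Lett.* 10, 2016.

[20] S. Shalev-Shwartz. SDCA without duality. arXiv:1502.06177, 2015.

[21] H.-S. Tran, P. Gupta, R. Bardenet, S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026.

[22] D.-Y. Xie, X. Yang. On randomized batch-sampling coordinate descent methods for solving linear least-squares problems. arXiv:2610.04685, 2026.

[23] C. Zhang, H. Kjellström, S. Mandt. Determinantal point processes for mini-batch diversification. *UAI*, 2017.
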